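# Rank-Free Generalization for Domain-Agnostic Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup-noise allows contrastive learning in domains that have no natural data augmentation. Verma et al. (2021) explained its advantage over Gaussian-noise by a generalization bound of order $\sqrt{\operatorname{rank}(\Sigma_X)/n}$, for binary linear classifiers trained on $n$ labels. We prove an end-to-end guarantee that needs one label per class, whatever the rank. It concerns the exact normalized InfoNCE loss and holds for every measurable encoder, every temperature and any number of negatives. The test error is at most a constant times the sum of the excess contrastive loss, the Bayes error of a noised sample, and a term that *decreases* with the dimension.

For unmodified Mixup-noise, we prove this for binary or balanced multi-class Gaussian mixtures with any shared covariance. After pure-noise features are appended to the input, it holds for nonparametric families and for all three forms of Mixup-noise. We also give a distribution on which Mixup-noise has this guarantee and no Gaussian-noise does, whatever its covariance.

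## 1. Introduction

The purpose of self-supervised pretraining is to make a later task learnable from few labels. Contrastive methods pursue it by asking an encoder to match two perturbed copies of one example. For images, good perturbations are known. For other data, Verma et al. (2021) proposed DACL, which perturbs an example by mixing it with a second random example, following Mixup (Zhang et al., 2018).

Their analysis has three steps. For two classes and one negative, the contrastive loss is rewritten as a classification loss plus an error term. A Taylor expansion then extracts a covariance-weighted gradient penalty. Finally, linear classifiers with a bounded penalty are shown to generalize at a rate governed by the rank of the data, whereas the bound quoted for Gaussian-noise involves the ambient dimension.

This leaves three questions open. The weight vector in the first step depends on the label being predicted, so does a small contrastive loss yield an actual classifier? Must the number of labels grow with the rank? And is Gaussian-noise really worse, or is only its upper bound worse?

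The contributions of this paper are the following:

- We give an exact decomposition of the InfoNCE loss for any distribution, number of classes, number of negatives and temperature. From it we bound the test loss of an explicit classifier built from one label per class (Theorems 1 and 2).
- We prove that under Mixup-noise this bound is small for every near-minimizer of the contrastive loss, with constants independent of rank, dimension and covariance. This is our main result (Theorem 3).
- We extend the guarantee to nonparametric families and to Geometric-Mixup and Binary-Mixup, by appending independent Gaussian features (Theorem 3(iii) and Proposition 1).
- We prove a lower bound for Gaussian-noise that holds even if its covariance is chosen with full knowledge of the distribution (Theorem 4).

## 2. Contrastive Learning: Problem Definition

Let $(X,Y)$ be an example with label $Y\in[C]$, where $C\ge2$. The class probabilities are $\pi_y$, and $\pi_{\min}=\min_y\pi_y>0$. A noise procedure turns $X$ into a random *view*, without using the label. Let $V,V^+$ be two views of $X$, independent given $X$. Let $V_1,\dots,V_M$ be views of $M\ge1$ independent examples, with labels $Y_1,\dots,Y_M$.

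An *encoder* is any measurable map $h$ from views to the unit sphere of $\mathbb R^k$. It includes the projection head, if there is one. For a temperature $\tau$, put $\beta=1/\tau$ and define

$$
z_0=\beta\langle h(V),h(V^+)\rangle,\qquad z_j=\beta\langle h(V),h(V_j)\rangle,
$$

$$
\ell(z)=\log\sum_{j=0}^Me^{z_j}-z_0,\qquad L(h)=\mathbb E\,\ell(z).
$$

The analysis of Verma et al. concerns $C=2$ and $M=\tau=1$. The *excess loss* is $\operatorname{Exc}(h)=L(h)-\inf_{h'}L(h')$, where $h'$ ranges over encoders with the same $k$.

We evaluate scores $f=(f_1,\dots,f_C)$ by the hinge loss

$$
\ell_{\rm hinge}(f(x),y)=\max_{y'\ne y}\big(1-f_y(x)+f_{y'}(x)\big)_+,
$$

which upper bounds the 0-1 loss. Throughout, $\varepsilon$ denotes the Bayes error of predicting $Y$ from one view $V$. We use two constants that depend only on the temperature:

$$
A=8\beta+(1+12\beta^2)e^{2\beta},\qquad B=16e^{2\beta}/\beta^2 .
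$$

## 3. One-Shot Classification with Mixup

Linear-Mixup creates the view $V=\lambda X+(1-\lambda)\tilde X$, where $\tilde X$ is a fresh independent example. The coefficient $\lambda$ is either fixed or, as in DACL, drawn for each view from $U(\alpha,1)$. We write

$$
a(\lambda)=\frac{\lambda}{\sqrt{\lambda^2+(1-\lambda)^2}} .
$$

We may split the range of $\lambda$ into a finite set $\Omega$ of intervals. The interval $\omega$ that contains $\lambda$ is the *level* of the view. Only Theorem 3(ii) uses more than one level.

Given an encoder, define

$$
\bar h_\omega(x)=\mathbb E[h(V)\mid X=x,\omega],\qquad \Sigma_h=\mathbb E[h(V)h(V)^\top].
$$

Neither quantity involves labels. Now draw one example $x_y$ from each class, and for a scale $b>0$ set

$$
f_y(x)=b\,\mathbb E_\omega\big[\,2\,\bar h_\omega(x)^\top\Sigma_h\bar h_\omega(x_y)-\bar h_\omega(x_y)^\top\Sigma_h\bar h_\omega(x_y)\big].\tag{1}
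$$

This is a nearest-neighbor rule whose scores are affine in the averaged features of $x$. Its predictions do not depend on $b$. With one level, its weight vectors have norm at most $2b$. We write $\operatorname{Risk}(h)=\mathbb E\,\ell_{\rm hinge}(f(X),Y)$, where the expectation is over the $C$ labeled examples and an independent clean test example.

### 3.1 Additional Forms of Noise

Verma et al. consider two further forms of Mixup-noise. Geometric-Mixup applies Linear-Mixup to the logarithms of positive features. Binary-Mixup keeps each feature of $X$ independently with probability $\rho$, and otherwise copies it from $\tilde X$.

We add an optional step, called *$(m,\eta)$-padding*. Append $m$ independent $\mathcal N(0,1)$ features to every example. Noise the original features as before, and noise the new ones by Linear-Mixup with the fixed coefficient $\lambda_0$ given by $a(\lambda_0)^2=\eta$.

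The new features say nothing about the label. Their role is to give the encoder many directions whose correlation across views is $\eta$. Any within-class feature with smaller correlation is then not worth encoding. For Gaussian classes of high rank with a shared covariance, Linear-Mixup supplies such directions by itself.

## 4. Theoretical Analysis

We first relate the contrastive loss to a supervised problem and derive a bound for the classifier (1). We then evaluate this bound for Mixup-noise, and finally show that Gaussian-noise admits no such guarantee. All proofs are in Appendix B.

Fix numbers $a_\omega\in(0,1]$ such that, for every class $y$, level $\omega$ and bounded function $\varphi$,

$$
\operatorname{Var}\big(\mathbb E[\varphi(V)\mid X,\omega]\ \big|\ Y=y,\omega\big)\le a_\omega^2\operatorname{Var}\big(\varphi(V)\mid Y=y,\omega\big).\tag{2}
$$

The choice $a_\omega=1$ is always valid. With one level, the best constant $a_\omega^2$ for class $y$ is the squared maximal correlation of $X$ and $V$ given $Y=y$. We denote it by $\eta_y$.

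Let $I=(Y,\omega)$, $I^+=(Y,\omega^+)$ and $I_j=(Y_j,\omega_j)$ record the labels and levels of the views. A pair $(K,N)$ of positive semidefinite matrices indexed by $[C]\times\Omega$ is *feasible* if $K_{ii}+N_{ii}=1$ for all $i$. Define

$$
\hat z_0=\beta\big(K_{II^+}+a_\omega a_{\omega^+}N_{II^+}\big),\qquad \hat z_j=\beta K_{II_j},\qquad F(K,N)=\mathbb E\,\ell(\hat z).
$$

The function $F$ is convex on a compact convex set. Fix a minimizer $(K^*,N^*)$, with value $F^*$ and logits $z^*$. If $\pi$ is uniform, we take it invariant under permutations of the classes, which convexity allows. We also take $N^*=ss^\top$ with $s_i=\sqrt{1-K^*_{ii}}$, since this choice maximizes every entry of $N$.

Let $p$ and $p^*$ be the softmax vectors of $z$ and $z^*$. The target $p^*$ depends only on labels and levels, while the prediction $p$ depends only on the views.

**Theorem 1.** *For every distribution, noise procedure and encoder,*

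$$
L(h)=F^*+\mathbb E\,\mathrm{KL}(p^*\,\|\,p)+\mathcal E_1(h)+\mathcal E_2(h),\qquad \mathcal E_1(h),\ \mathcal E_2(h)\ge0 .
$$

*Here, with $u_i=\mathbb E[h(V)\mid I=i]$ and $\sigma_i=\sqrt{1-\|u_i\|^2}$,*

$$
\mathcal E_1(h)=\beta\,\mathbb E\Big[(1-p_0^*)\Big(a_\omega a_{\omega^+}\sigma_I\sigma_{I^+}-\langle h(V)-u_I,\ h(V^+)-u_{I^+}\rangle\Big)\Big],
$$

*and $\mathcal E_2(h)$ is the derivative of $F$ at $(K^*,N^*)$ along the segment to $\big((\langle u_i,u_{i'}\rangle)_{i,i'},\ \sigma\sigma^\top\big)$. Moreover,*

$$
\operatorname{Var}\big(\langle h(V),h(V_1)\rangle-K^*_{II_1}\big)\le B\,(L(h)-F^*).\tag{3}
$$

Thus, when $L(h)$ is close to $F^*$, the similarity of two independent views is almost determined by their labels and levels. This does not require the embeddings of a class to be close to one another. To turn (3) into a classifier, define

$$
\Lambda^2=\min_{y\ne y'}\ \mathbb E\big(K^*_{(y,\omega),I_1}-K^*_{(y',\omega),I_1}\big)^2 .
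$$

**Theorem 2.** *If $\Lambda>0$ and $b\ge2/\Lambda^2$, then every encoder satisfies*

$$
\operatorname{Risk}(h)\le\frac{4bB}{\pi_{\min}}\,(L(h)-F^*).
$$

This bound is useful only if $\Lambda$ is bounded below and some encoder has loss near $F^*$. We will show that Mixup-noise provides both. For comparison, we first recall the existing bound.

**Remark 1** (Verma et al., 2021). Let $C=2$ and $\Sigma_X=\mathbb E[XX^\top]$. Let $\phi$ be an $L_\phi$-Lipschitz, $[0,1]$-valued upper bound on the 0-1 loss. With probability at least $1-\delta$ over $n$ labeled examples, every linear classifier with $w^\top\Sigma_Xw\le b$ has test error at most its empirical $\phi$-loss plus

$$
4L_\phi\sqrt{\frac{b\operatorname{rank}(\Sigma_X)}{n}}+\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{4}
$$

We call $\pi$ *admissible for* $\eta\in(0,1)$ if $C=2$, or $\pi$ is uniform, or $1-\eta<\pi_{\min}^2/(\beta B)$. Every $\pi$ is admissible once $\eta$ is close enough to $1$. Put $\theta=\min\{\eta,\ \tau\log(1/\eta)\}$.

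**Theorem 3 (Mixup-noise).** *The following hold for every $\tau>0$, all integers $M,m\ge1$, and every encoder $h$ with $k\ge m+C|\Omega|$. In (i) and (ii), assume that $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$, with arbitrary means and $\operatorname{rank}(\Sigma)\ge m+C-1$.*

**(i)** *(Fixed coefficient.) Use Linear-Mixup with $\lambda\in(1/2,1)$ and one level. Let $\pi$ be admissible for $\eta=a(\lambda)^2$. Then, with $b=2/(\pi_{\min}\theta^2)$,*

$$
\operatorname{Risk}(h)\le\frac{8B}{\pi_{\min}^2\theta^2}\Big(\operatorname{Exc}(h)+A\varepsilon+\frac Am\Big).\tag{5}
$$

**(ii)** *(Random coefficient.) Use Linear-Mixup with $\lambda\sim U(\alpha,1)$, where $\alpha\in(1/2,1)$, and $4\lceil m^{1/4}\rceil$ levels of equal length. Let $\pi$ be uniform. Then there are $b$ and $c$, depending only on $(\tau,C,\alpha)$, such that*

$$
\operatorname{Risk}(h)\le c\,\big(\operatorname{Exc}(h)+\varepsilon+m^{-1/4}\big).
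$$

**(iii)** *(General classes.) Take any distribution and any form of Mixup-noise, with one level. Let $\eta\in(0,1)$ satisfy $\eta\ge\max_y\eta_y$, and let $\pi$ be admissible for $\eta$. Then (5) holds after $(m,\eta)$-padding. If $\pi$ is uniform and $\eta\,(C-1+e^{\beta C/(C-1)})\le C$, then (5) holds for all $k\ge C$ without padding and without the term $A/m$.*

For a fixed norm bound, (4) is small only when the number of labels exceeds the rank, and it leaves the training loss uncontrolled. The bound (5) controls the whole test loss with $C$ labels and applies to nonlinear encoders. In part (i) we may take $m=\min\{\operatorname{rank}(\Sigma),k\}-C$ whenever this is positive, so a larger rank only helps.

The next result bounds the two quantities in part (iii). Call a law *$\kappa$-regular* if, in coordinates on its affine hull, it has a positive $C^1$ density with finite Fisher information matrix $\mathcal J$, and

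$$
\operatorname{Var}g\le\kappa\,\mathbb E[\nabla g^\top\mathcal J^{-1}\nabla g]\quad\text{for all Lipschitz }g .
$$

This property is affine invariant. A smooth density $e^{-\Phi}$ with $\mathrm{Id}\preceq\nabla^2\Phi\preceq\kappa\,\mathrm{Id}$ is $\kappa$-regular, because its Poincaré constant is at most $1$ and $\mathcal J=\mathbb E\nabla^2\Phi$. In particular, every Gaussian is $1$-regular.

Let $e_y$ be the $y$-th basis vector of $\mathbb R^C$, and define

$$
\mathcal R_{\rm lin}=\inf_{g\text{ affine}}\mathbb E\|g(X)-e_Y\|^2,
$$

$$
\mathcal R_{\rm add}=\inf_{(g_i)}\Big\{\mathbb E\Big\|\sum_ig_i(X_i)-e_Y\Big\|^2+\frac12\sum_i\mathbb E\|g_i(X_i)-\mathbb Eg_i(X_i)\|^2\Big\}.
$$

**Proposition 1.**

**(a)** *For Linear-Mixup with $\lambda\in[\alpha,1]$ and $\alpha>1/2$, every distribution has $\varepsilon\le2\mathcal R_{\rm lin}/(2\alpha-1)^2$. If class $y$ is $\kappa$-regular, then*

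$$
\eta_y\le1-\pi_y\,\mathbb E\frac{(1-\lambda)^2}{\kappa\lambda^2+(1-\lambda)^2}.
$$

*The same statements hold for Geometric-Mixup with $\log X$ in place of $X$.*

**(b)** *For Binary-Mixup with $\rho>1/2$, every distribution has $\varepsilon\le2\mathcal R_{\rm add}/(2\rho-1)^2$. If the features are independent given $Y=y$, with arbitrary laws, then $\eta_y\le\rho$.*

None of these bounds involves the dimension. In (a), the classes may have different shapes, scales and supporting subspaces. The reason is that with probability $\pi_y$ the partner comes from the same class, so the noise has that class's own geometry.

We now turn to Gaussian-noise, where $V=X+G$ for an independent Gaussian vector $G$.

**Theorem 4 (Separation).** *Fix $\tau>0$ and $\lambda=q/(q+1)$ for an integer $q\ge2$, for example $\lambda=0.9$. There is a constant $c=c(\tau,q)$ with the following property. For every $\xi>0$ there are an integer $k_0$ and balanced binary distributions $\mathcal D_1,\mathcal D_2$, where $\mathcal D_1$ has Gaussian classes with a shared covariance, such that for all $k\ge k_0$ and $M\ge1$:*

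**(i)** *(Mixup.) On either distribution, with Linear-Mixup, no padding and some scale $b\le c$, every encoder satisfies $\operatorname{Risk}(h)\le c\operatorname{Exc}(h)+\xi$.*

**(ii)** *(Gaussian-noise.) Use isotropic Gaussian-noise of any variance on $\mathcal D_1$, or Gaussian-noise of any mean and covariance on $\mathcal D_2$. Then every encoder and all scores $f_y(x)=w_y^\top\bar h(x)+b_y$ satisfy*

$$
\mathbb E\,\ell_{\rm hinge}(f(X),Y)\ge1-\|w_2-w_1\|\Big((B\operatorname{Exc}(h))^{1/4}+\xi\Big).
$$

*Moreover, there is an encoder with $\operatorname{Exc}(h)\le\xi$ for which every classifier based on $h(V)$ has error at least $1/2-\xi$.*

Take $\xi$ and the excess loss small. Under Mixup-noise, a probe of bounded norm built from two labels has hinge loss near $0$. Under Gaussian-noise, no probe of that norm does appreciably better than the zero classifier, however many labels it is trained on.

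Up to a rescaling of the view, part (ii) includes the Gaussian-noise that has the same conditional mean and covariance as Mixup-noise. The advantage on $\mathcal D_2$ therefore cannot be detected by a second-order expansion in the noise.

## 5. Related Work

**Contrastive and supervised losses:** Arora et al. (2019) introduced the reduction to class means by convexity, for positives that are independent given the class. Bao et al. (2022) sharpened the resulting bounds. In that setting, Awasthi et al. (2022) described optimal representations through a convex problem over class Gram matrices. Our function $F$ extends this idea to dependent positives.

Without conditional independence, the bounds of Zhang et al. (2025) and Wang et al. (2026) have remainders that measure within-class spread or misalignment of the learned encoder. These remainders need not be small for near-minimizers under Mixup-noise (Appendix A). Parulekar et al. (2023) obtain guarantees for InfoNCE by restricting the function class.

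**Spectral and few-shot analyses:** HaoChen et al. (2021) prove small probe error from expansion within classes and label preservation, which play the roles of our $\eta_y$ and $\varepsilon$. Their results concern the spectral contrastive loss. Averaging features over views appears in Saunshi et al. (2022). Representing a point by its similarities to other points, as our proof of Theorem 2 does, resembles the landmark embedding of Tosh et al. (2021).

Luthra et al. (2026) explain few-shot transfer by small variance along class-separating directions, even when the total variance is large. We derive a property of this kind from near-optimality of the loss. Chen et al. (2021) observed that appending random bits shared by both views suppresses other features. Padding is a noisy version of their construction, tuned so that the class survives.

**Gaussian mixtures:** The closest model is that of Bansal et al. (2025), who show that InfoNCE finds the Fisher subspace of a mixture with shared covariance. Their encoders are linear, and a positive is a fresh sample biased toward the anchor's class. Theorem 3 allows all encoders, and its positives are generated from unlabeled data alone.

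**Mixup based methods:** Zhang et al. (2021) prove rank-dependent bounds for supervised Mixup through a second-order expansion. Hu et al. (2023) compare the pair distributions induced by Mixup-noise and Gaussian-noise, and argue in favor of the former on Gaussian mixtures. We know of no earlier vanishing-error guarantee for InfoNCE with Mixup-noise and unrestricted encoders, and no earlier separation from every Gaussian covariance.

## 6. Discussion and Future Work

We have shown that contrastive learning with Mixup-noise can reduce the number of labels needed from the rank of the data to one per class. We have also shown that its advantage over Gaussian-noise is real.

The results have limits. Unlike (4), Theorem 3 makes assumptions on the distribution, as any guarantee with $C$ labels must. It concerns the population loss and says nothing about optimization. Its constants grow exponentially in $1/\tau$, and its probe acts after the projection head. The distribution $\mathcal D_2$ is an arithmetic construction that relies on a fixed rational $\lambda$.

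It would be interesting to remove the padding for general regular classes at low temperature, and to improve the rate $m^{-1/4}$ for random coefficients.

# Appendix

## A. Additional Discussion on Theoretical Analysis

**On the interpretation of Theorem 1.** In Theorem 1 of Verma et al., the weight vector is the difference between the embeddings of a second view and of a negative, with its sign chosen using the true label. That identity holds even when the labels are independent of the inputs, so its classification loss is not a test loss. In our Theorem 1, labels enter the divergence only through the target $p^*$, and the classifier (1) does not see the test label.

**On the absence of class collapse.** Consider Theorem 3(i) with $1-\eta<\pi_{\min}^2/(\beta B)$. The proof of Lemma 3 shows that $s_y>0$ for every class. As $\varepsilon\to0$ and $m\to\infty$, the encoder of Lemma 5 has vanishing excess loss. Yet its variance within class $y$ tends to $s_y^2$, and that of $\bar h$ tends to $\eta s_y^2$. Remainders that measure within-class spread therefore do not vanish with the excess loss.

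**On finite unlabeled samples.** Suppose $\hat h$ minimizes an empirical loss $\hat L$ over a class $\mathcal H$. Then

$$
\operatorname{Exc}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{Exc}(h)+2\sup_{h\in\mathcal H}|\hat L(h)-L(h)|.
$$

Since Theorem 3 holds for every encoder, uniform convergence results such as those of Lei et al. (2023) can be inserted directly. The number of unlabeled examples needed may still depend on the dimension.

## B. Proof

### B.1 Proof of Theorem 1

We start with two facts about the curvature of $\ell$. All logits below lie in $[-\beta,\beta]$. For $\hat z_0$ this follows from the Cauchy–Schwarz inequality. Hence all softmax weights lie between $e^{-2\beta}/(M+1)$ and $e^{2\beta}/(M+1)$.

**Lemma 1.** *Let $z,z^*\in[-\beta,\beta]^{M+1}$ be arbitrary, with softmax vectors $p,p^*$, and let $d=z-z^*$. Then*

$$
\ell(z)=\ell(z^*)+\sum_{j\ge1}p_j^*(d_j-d_0)+\mathrm{KL}(p^*\|p),\tag{6}
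$$

$$
\frac{e^{-2\beta}}{2(M+1)^2}\sum_{0\le i<j\le M}(d_i-d_j)^2\ \le\ \mathrm{KL}(p^*\|p)\ \le\ \frac{e^{2\beta}}{2(M+1)}\sum_{j=0}^Md_j^2 .\tag{7}
$$

*Proof.* Expanding the definition of the divergence gives (6). So the divergence is the remainder in the first-order Taylor expansion of $\ell$. It equals $\int_0^1(1-t)\operatorname{Var}_{p(t)}(d)\,dt$, where $p(t)$ is the softmax of $z^*+td$. Now write $\operatorname{Var}_{p(t)}(d)=\min_x\sum_jp_j(t)(d_j-x)^2$ and apply the bounds on the weights. ∎

Put $L_0=\log(1+Me^{-\beta})$.

**Lemma 2.** *In Lemma 1, suppose $d_j=\beta R(W,W_j)$ for $j\ge1$. Here $R$ is bounded and symmetric, and $W_1,\dots,W_M$ are independent copies of $W$, independent of $(W,d_0)$. Then*

$$
\mathbb E\,\mathrm{KL}(p^*\|p)\ge\operatorname{Var}R(W,W_1)/B .
$$

*In particular, if $Q(w,w')=\langle g(w),g(w')\rangle$ with $\|g\|\le1$, then*

$$
\mathbb E\,\ell\big(\beta,\beta Q(W,W_1),\dots,\beta Q(W,W_M)\big)\ge L_0+\mathbb E\,Q(W,W_1)^2/B.\tag{8}
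$$

*Proof.* Let $v=\beta^2\,\mathbb E\operatorname{Var}(R(W,W_1)\mid W)$. Then $\mathbb E(d_0-d_j)^2\ge v$, and $\mathbb E(d_i-d_j)^2=2v$ for $1\le i<j$. The sum on the left of (7) thus has expectation at least $M^2v$, so $\mathbb E\,\mathrm{KL}\ge e^{-2\beta}v/8$. The Efron–Stein inequality and symmetry give $\beta^2\operatorname{Var}R\le2v$. This proves the first claim.

For (8), apply (6) with $z^*=(\beta,0,\dots,0)$. The linear term has expectation $\frac{\beta M}{e^\beta+M}\mathbb EQ$. Here $\mathbb EQ=\|\mathbb Eg\|^2\in[0,1]$, and the coefficient is at least $\beta e^{-\beta}/2\ge1/B$. So the linear term contributes at least $(\mathbb EQ)^2/B$, and the divergence at least $\operatorname{Var}Q/B$. ∎

From now on, $z^*$ and $p^*$ are those of Section 4. Optimality of $(K^*,N^*)$ gives, for every feasible $(K,N)$,

$$
\mathbb E\sum_{j\ge1}p_j^*(\hat d_j-\hat d_0)\ge0,\qquad\text{where }\hat d=\hat z(K,N)-z^*.\tag{9}
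$$

*Proof of Theorem 1.* The pair $K^h=(\langle u_i,u_{i'}\rangle)$, $N^h=\sigma\sigma^\top$ is feasible. Condition on $\mathcal I=(I,I^+,I_1,\dots,I_M)$, which determines $p^*$. By independence, $\mathbb E[z_j\mid\mathcal I]=\hat z_j(K^h,N^h)$ for $j\ge1$. Also,

$$
\mathbb E[z_0\mid\mathcal I]=\hat z_0(K^h,N^h)-\beta\big(a_\omega a_{\omega^+}\sigma_I\sigma_{I^+}-c_{\mathcal I}\big),
$$

where

$$
c_{\mathcal I}=\mathbb E\big[\langle h(V)-u_I,h(V^+)-u_{I^+}\rangle\mid\mathcal I\big]=\mathbb E\big[\langle\bar h_\omega(X)-u_I,\bar h_{\omega^+}(X)-u_{I^+}\rangle\mid\mathcal I\big].
$$

Taking expectations in (6) gives the decomposition. Cauchy–Schwarz and (2), applied to each coordinate of $h$, give $c_{\mathcal I}\le a_\omega a_{\omega^+}\sigma_I\sigma_{I^+}$. Hence $\mathcal E_1\ge0$, while $\mathcal E_2\ge0$ by (9). Finally, (3) follows from Lemma 2 with $W=(V,I)$ and $R(W,W_1)=\langle h(V),h(V_1)\rangle-K^*_{II_1}$. ∎

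### B.2 Proof of Theorem 2

Keep $R$ and $W_1=(V_1,I_1)$ as above. Work in the Hilbert space of square-integrable functions of the independent pair $(\omega,W_1)$, and define

$$
\Psi(x)=\langle\bar h_\omega(x),h(V_1)\rangle,\qquad\Psi_y^*=K^*_{(y,\omega),I_1}+\mathbb ER .
$$

Then $\|\Psi_y^*-\Psi_{y'}^*\|\ge\Lambda$ for $y\ne y'$, and (1) gives

$$
f_y(x)-f_{y'}(x)=b\big(\|\Psi(x)-\Psi(x_{y'})\|^2-\|\Psi(x)-\Psi(x_y)\|^2\big).
$$

Let $r=\|\Psi(X)-\Psi_Y^*\|$ and $r_y=\|\Psi(x_y)-\Psi_y^*\|$. Since $\Psi(X)-\Psi_Y^*=\mathbb E[R-\mathbb ER\mid X,Y,\omega,W_1]$, Jensen's inequality gives

$$
\sum_y\pi_y\mathbb Er_y^2=\mathbb Er^2\le\operatorname{Var}R .
$$

For $y'\ne Y$, the triangle inequality gives

$$
\|\Psi(X)-\Psi(x_{y'})\|^2\ge\Lambda^2/2-(r+r_{y'})^2,\qquad\|\Psi(X)-\Psi(x_Y)\|^2\le(r+r_Y)^2 .
$$

As $b\Lambda^2/2\ge1$, the hinge loss is at most $b\,(4r^2+2\sum_yr_y^2)$. Its expectation is at most $b\,(4+2/\pi_{\min})\operatorname{Var}R$. Now use $\pi_{\min}\le1/2$ and (3). ∎

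### B.3 Proof of Theorem 3

We first bound $\Lambda$ from below, and then construct an encoder with loss near $F^*$. Let $S$ be the positive semidefinite $C\times C$ matrix with diagonal entries $1$ and off-diagonal entries $-1/(C-1)$.

**Lemma 3.** *Suppose there is one level, $a_\omega^2=\eta\in(0,1)$, and $\pi$ is admissible for $\eta$. Then $\Lambda^2\ge\pi_{\min}\theta^2$.*

*Proof.* It suffices to show that every pair of classes can be ordered as $(y,y')$ so that $K^*_{yy}-K^*_{yy'}\ge\theta$.

Put $\gamma=1-\eta$. With one level, $\hat z_0=\beta(\eta+\gamma K_{YY})$. So $F$ depends only on $K$, which ranges over positive semidefinite matrices with diagonal at most $1$. Let $w_{yy'}=M\,\mathbb E[p_1^*\mid Y=y,Y_1=y']>0$. Whenever $K^*+H$ is in this range, (9) reads

$$
\sum_{y,y'}\pi_y\pi_{y'}w_{yy'}\,(H_{yy'}-\gamma H_{yy})\ge0.\tag{10}
$$

*Case 1: all $K^*_{yy}<1$.* Given $y\ne y'$, take $H$ to be a small positive multiple of $gg^\top$, where $g=e_y/\pi_y-e_{y'}/\pi_{y'}$. Since $\sum_{y''}\pi_{y''}w_{yy''}\ge\pi_yw_{yy}$, (10) gives

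$$
w_{yy}+w_{y'y'}-w_{yy'}-w_{y'y}\ge\gamma\,(w_{yy}+w_{y'y'}).
$$

After possibly exchanging $y$ and $y'$, we get $w_{yy'}\le\eta w_{yy}$.

Given $Y=y$, changing $Y_1$ from $y$ to $y'$ subtracts $x=\beta(K^*_{yy}-K^*_{yy'})$ from $z_1^*$ and leaves the other logits fixed. This multiplies $p_1^*$ by at least $\min\{1,e^{-x}\}$. Hence $x\ge\log(1/\eta)$, as required.

*Case 2: some $K^*_{yy}=1$.* The loss $\ell$ decreases in its first argument, and $z_0^*\le\beta$. So (8) and comparison with $K=0$ give

$$
L_0+\pi_{\min}^2/B\le F^*\le\log(1+Me^{-\beta\eta})\le L_0+\beta\gamma .
$$

By admissibility, either $C=2$ or $\pi$ is uniform. In both cases all off-diagonal entries of $K^*$ are equal, and every pair of classes contains one with $K^*_{yy}=1$.

Taking $H=-K^*$ in (10) gives $\sum\pi_y\pi_{y'}w_{yy'}(K^*_{yy'}-\gamma K^*_{yy})\le0$. The diagonal terms are nonnegative, so some off-diagonal term is nonpositive. The common off-diagonal entry is therefore at most $\gamma$, and $K^*_{yy}-K^*_{yy'}\ge\eta$. ∎

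**Lemma 4.** *Suppose $\pi$ is uniform, all $a_\omega^2\ge1/2$, and $\Pr(a_\omega\le1-\gamma_0)\ge3/4$ for some $\gamma_0>0$. Then*

$$
\Lambda^2\ge\frac2C\min\Big\{\frac14,\ \frac{C\gamma_0e^{-4\beta}}{16\beta}\Big\}^2 .
$$

*Proof.* By symmetry, $s_{(y,\omega)}=s_\omega$ does not depend on $y$. Likewise,

$$
D(\omega,\omega')=K^*_{(y,\omega),(y,\omega')}-K^*_{(y,\omega),(y',\omega')}
$$

does not depend on the pair $y\ne y'$. For independent levels, $\Lambda^2=\frac2C\mathbb ED^2$, so it suffices to bound $\mathbb E|D|$ from below.

Jensen's inequality and comparison with $(0,\mathbf 1\mathbf 1^\top)$ give

$$
\log\big(1+Me^{-\mathbb E(z_0^*-z_1^*)}\big)\le F^*\le\log\big(1+Me^{-\beta/2}\big).
$$

Therefore $(1-1/C)\,\mathbb ED+(\mathbb Ea_\omega s_\omega)^2\ge1/2$. If $\mathbb ED\ge1/4$ we are done. Otherwise $\mathbb Es_\omega\ge1/2$. Since $s_\omega\le1$, this gives $\mathbb E[(1-a_\omega)s_\omega]\ge\gamma_0/4$.

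Apply (9) to the feasible pair $(K^*+H,0)$, where $H_{(y,\omega),(y',\omega')}=s_\omega s_{\omega'}S_{yy'}$. Using $1-p_0^*\ge e^{-2\beta}/2$, we obtain

$$
M\,\mathbb E[p_1^*s_\omega s_{\omega_1}S_{YY_1}]\ \ge\ \mathbb E\big[(1-p_0^*)(1-a_\omega a_{\omega^+})s_\omega s_{\omega^+}\big]\ \ge\ \gamma_0e^{-2\beta}/16 .
$$

Average $p_1^*S_{YY_1}$ over $Y_1$ with everything else fixed. The result is $1/C$ times the difference between the values of $p_1^*$ at $Y_1=Y$ and at $Y_1\ne Y$. The two values of $z_1^*$ differ by $\beta D(\omega,\omega_1)$, and $0\le\partial p_1/\partial z_1\le e^{2\beta}/(M+1)$. So the left side is at most $\beta e^{2\beta}\mathbb E|D|/C$, which proves the claim. ∎

**Lemma 5.** *Suppose there are maps $\hat I$ and $U$ on views, and numbers $\varepsilon',\delta\in[0,1]$, with the following properties.*

1. *$\Pr(\hat I(V)\ne I)\le\varepsilon'$.*
2. *Given $(I,I^+)$, the pair $(U(V),U(V^+))$ is a mixture of pairs $(\zeta/\|\zeta\|,\zeta^+/\|\zeta^+\|)$. Here $\zeta,\zeta^+$ are jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\varrho\,\mathrm{Id}$, where $\varrho\ge0$ and $0\le a_\omega a_{\omega^+}-\varrho\le\delta$.*

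*If $k\ge m+C|\Omega|$, then $\inf_hL(h)\le F^*+A(\varepsilon'+\delta+1/m)$.*

*Proof.* Fix $\varrho\in[0,1]$ and let $T$ be the cosine of the angle between $\zeta$ and $\zeta^+$. We claim that

$$
\mathbb ET\ge\varrho-1/m,\qquad\mathbb E(T-\varrho)^2\le12/m.\tag{11}
$$

Expand $\zeta/\|\zeta\|$ in Hermite polynomials. Degree $j$ contributes $\varrho^j$ times its squared norm to $\mathbb ET$. The squared norm of degree one is $(\mathbb E\|\zeta\|)^2/m\ge1-1/m$, because $\operatorname{Var}\|\zeta\|\le1$. This gives the first bound.

For the second, $T'=\langle\zeta,\zeta^+\rangle/m$ has mean $\varrho$ and variance at most $2/m$. Also,

$$
|T-T'|\le\Big|1-\frac{\|\zeta\|\|\zeta^+\|}m\Big|\le\max\Big\{\Big|1-\frac{\|\zeta\|^2}m\Big|,\ \Big|1-\frac{\|\zeta^+\|^2}m\Big|\Big\},
$$

so $\mathbb E(T-T')^2\le4/m$. Since $(2+\sqrt2)^2<12$, (11) follows.

Choose vectors $u_i^*\in\mathbb R^{C|\Omega|}$ with Gram matrix $K^*$. First consider the unit vectors $(u_I^*,s_IU(V))$, which use the true index. Their logits differ from $z^*$ by

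$$
d_0=\beta s_Is_{I^+}\big(\langle U(V),U(V^+)\rangle-a_\omega a_{\omega^+}\big),\qquad d_j=\beta s_Is_{I_j}\langle U(V),U(V_j)\rangle .
$$

Given $\mathcal I$, each $U(V_j)$ is uniform on the sphere and independent of $U(V)$. So $d_j$ has conditional mean $0$ and second moment at most $\beta^2/m$. By (11), $d_0$ has conditional mean at least $-\beta(\delta+1/m)$ and second moment at most $\beta^2(24/m+2\delta)$. By Lemma 1, the loss of these vectors is at most

$$
F^*+(\beta+12\beta^2e^{2\beta})(\delta+1/m).
$$

Now replace $I$ by $\hat I(V)$, which gives an encoder. With probability at most $2\varepsilon'$, one of $V,V^+$ is decoded wrongly, and then $\ell$ changes by at most $4\beta$. Otherwise, if $n$ negatives are decoded wrongly, $\log(1+x)\le x$ shows that $\ell$ increases by at most $e^{2\beta}n/M$. The expected increase is thus at most $(8\beta+e^{2\beta})\varepsilon'$. ∎

We also need three facts about the squared maximal correlation

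$$
\eta(X,V)=\sup_\varphi\frac{\operatorname{Var}\mathbb E[\varphi(V)\mid X]}{\operatorname{Var}\varphi(V)}=\sup_g\frac{\operatorname{Var}\mathbb E[g(X)\mid V]}{\operatorname{Var}g(X)} .
$$

- **(F1)** For a bivariate Gaussian, it is the squared correlation coefficient (Lancaster, 1957).
- **(F2)** For a tuple of independent pairs, it is the maximum over the pairs (Witsenhausen, 1975).
- **(F3)** If $T$ is independent of $X$, and the value given $T$ is at most $\bar\eta(T)$, then $\eta(X,V)\le\mathbb E\bar\eta(T)$.

To see (F3), note that $\mathbb E[g(X)\mid T]$ is constant. Hence

$$
\operatorname{Var}\mathbb E[g\mid V]\le\operatorname{Var}\mathbb E[g\mid V,T]=\mathbb E\operatorname{Var}\big(\mathbb E[g\mid V,T]\ \big|\ T\big)\le\mathbb E\bar\eta(T)\operatorname{Var}g .
$$

*Proof of Theorem 3.* For (i) and (ii), write $X=\mu_Y+Z$ and $\tilde X=\mu_{\tilde Y}+\tilde Z$. Given $(Y,\tilde Y,\lambda)$, the view is a translate of $\lambda Z+(1-\lambda)\tilde Z$. After whitening on the range of $\Sigma$, (F1) and (F2) show that its squared maximal correlation with $X$ is $a(\lambda)^2$. By (F3), condition (2) holds with $a_\omega=\sup_{\lambda\in\omega}a(\lambda)$.

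The linear functionals that vanish on all $\mu_y-\mu_1$ form a subspace of codimension at most $C-1$. On this subspace, the quadratic form $\Sigma$ has rank at least $m$. So there is a linear map $\Pi$ into $\mathbb R^m$ with $\Pi(\mu_y-\mu_1)=0$ for all $y$ and $\Pi\Sigma\Pi^\top=\mathrm{Id}$. Then

$$
\Pi(V-\mu_1)=\sqrt{\nu(\lambda)}\,\zeta,\qquad\nu(\lambda)=\lambda^2+(1-\lambda)^2 .
$$

Given $(Y,\lambda,\lambda^+)$, the vectors $\zeta,\zeta^+$ of the two views are standard Gaussian with cross-covariance $a(\lambda)a(\lambda^+)\mathrm{Id}$. Let $U(V)$ be the direction of $\Pi(V-\mu_1)$.

*(i)* Lemma 5 applies with the Bayes classifier as $\hat I$, $\varepsilon'=\varepsilon$ and $\delta=0$. Hence $L(h)-F^*\le\operatorname{Exc}(h)+A(\varepsilon+1/m)$. Lemma 3 and Theorem 2 give (5).

*(ii)* Let $J=4\lceil m^{1/4}\rceil$. On $[1/2,1]$ we have $0\le a'(\lambda)=(1-\lambda)\nu(\lambda)^{-3/2}\le\sqrt2$. Each level has length at most $1/(2J)$, so $a_\omega-a(\lambda)\le1/J$. We may therefore take $\delta=2/J$.

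To estimate the level, choose $\hat\lambda\in[\alpha,1]$ with $\nu(\hat\lambda)$ closest to $\|\Pi(V-\mu_1)\|^2/m$. Since $\nu\le1$ and $\nu'\ge4\alpha-2$ on $[\alpha,1]$,

$$
|\hat\lambda-\lambda|\le\frac{\big|\|\zeta\|^2/m-1\big|}{4\alpha-2}.
$$

The right side is independent of $\lambda$. The estimated level can be wrong only if $\lambda$ lies within this distance of one of the $J-1$ interior endpoints. So we may take

$$
\varepsilon'\le\varepsilon+\frac{J\sqrt{2/m}}{(1-\alpha)(2\alpha-1)} .
$$

Lemma 5 gives $L(h)-F^*\le\operatorname{Exc}(h)+A\varepsilon+c'm^{-1/4}$, with $c'=c'(\tau,\alpha)$. Since $4$ divides $J$, Lemma 4 applies with $\gamma_0=1-a((3+\alpha)/4)$. Theorem 2 completes this case.

*(iii)* Given $Y$, the padding and its view are independent of the original features and their view. By (F1) and (F2), condition (2) holds for the padded data with $a_\omega^2=\eta$. Apply Lemma 5 with $U$ the direction of the noised padding, $\varepsilon'=\varepsilon$ and $\delta=0$. Then conclude as in (i).

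For the last claim, we show that $K=S$ minimizes $F$. A permutation-invariant $K$ has the form $tS+t'\mathbf 1\mathbf 1^\top$, with $t,t'\ge0$ and $t+t'\le1$. With $\gamma=1-\eta$,

$$
\hat z_j-\hat z_0=\beta\big(t(S_{YY_j}-\gamma)+\eta t'-\eta\big),
$$

so we may take $t'=0$. Define weights $w_=$ and $w_{\ne}$ for equal and unequal labels as in Lemma 3, but at $K=S$. The derivative of $F$ in $t$ at $t=1$ is

$$
\frac\beta C\Big(\eta\,w_=-\big(C-\eta(C-1)\big)w_{\ne}\Big).
$$

Since $w_=\le e^{\beta C/(C-1)}w_{\ne}$, this is nonpositive under the stated condition. By convexity, $F^*=F(S)$.

Now map each view to the simplex vertex of its Bayes-predicted class. By the last paragraph of the proof of Lemma 5, this encoder has loss at most $F^*+A\varepsilon$. Apply Lemma 3 and Theorem 2. ∎

### B.4 Proof of Proposition 1

*Bounds on $\varepsilon$.* For affine $g$, the difference $g(V)-\lambda e_Y-(1-\lambda)e_{\tilde Y}$ is a convex combination of $g(X)-e_Y$ and $g(\tilde X)-e_{\tilde Y}$. Its mean square is therefore at most $\mathbb E\|g(X)-e_Y\|^2$.

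Coordinate $Y$ of $\lambda e_Y+(1-\lambda)e_{\tilde Y}$ exceeds every other coordinate by at least $2\alpha-1$. So the prediction $\arg\max_yg_y(V)$ can be wrong only if the difference has squared norm at least $(2\alpha-1)^2/2$. Markov's inequality gives the bound in (a).

For Binary-Mixup with mask $(\mathsf m_i)$ and $g(x)=\sum_ig_i(x_i)$,

$$
g(V)=\rho g(X)+(1-\rho)g(\tilde X)+\sum_i(\mathsf m_i-\rho)\big(g_i(X_i)-g_i(\tilde X_i)\big).
$$

The last sum has mean zero given the two labeled examples. Its mean square is $2\rho(1-\rho)\sum_i\mathbb E\|g_i-\mathbb Eg_i\|^2$, and $2\rho(1-\rho)\le1/2$. The same argument gives the bound in (b).

*Bound on $\eta_y$ in (a).* We combine a Poincaré inequality with Fisher information, in the spirit of Johnson and Barron (2004). Condition on $Y=\tilde Y=y$ and on a value $\lambda<1$. Use coordinates on the affine hull in which $\mathcal J=\mathrm{Id}$, and let $\psi$ be the gradient of the log-density.

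For bounded $\varphi$, the function $g(x)=\mathbb E\varphi(\lambda x+(1-\lambda)\tilde X)$ is Lipschitz, and

$$
\nabla g(x)=-\frac\lambda{1-\lambda}\,\mathbb E\big[\varphi(\lambda x+(1-\lambda)\tilde X)\,\psi(\tilde X)\big].
$$

The coordinates of $\psi(\tilde X)$ are centered and orthonormal. Bessel's inequality and $\kappa$-regularity give

$$
\operatorname{Var}g(X)\le\chi\,\mathbb E\operatorname{Var}(\varphi(V)\mid X),\qquad\chi=\frac{\kappa\lambda^2}{(1-\lambda)^2}.
$$

By the law of total variance, the squared maximal correlation is at most $\chi/(1+\chi)$. When $\tilde Y\ne y$ or $\lambda=1$, bound it by $1$. Then apply (F3) with $T=(\tilde Y,\lambda)$. Geometric-Mixup follows by taking logarithms.

*Bound on $\eta_y$ in (b).* Condition on $Y=y$. Let $g=\sum_Tg_T$ be the orthogonal decomposition of Efron and Stein (1981) over sets $T$ of features. Given the view, the mask and the partner, the conditional expectation of $g(X)$ is the sum of those $g_T$ whose features were all kept. Hence

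$$
\operatorname{Var}\mathbb E[g(X)\mid V]\le\sum_{T\ne\emptyset}\rho^{|T|}\,\mathbb Eg_T^2\le\rho\operatorname{Var}g(X).\qquad∎
$$

### B.5 Proof of Theorem 4

We first show that Mixup-noise treats a wide discrete Gaussian almost like a continuous one. The proof combines the variance bounds of Chapman and Robbins (1951) and of Cacoullos and Papathanasiou (1989), both of which we derive.

**Lemma 6.** *Let $n\ge1$, and let $Z,\tilde Z$ be independent with law $P(z)\propto e^{-z^2/(2n^2)}$ on $\mathbb Z$. Then*

$$
\eta(Z,\ qZ+\tilde Z)\le\frac{\chi_n}{1+\chi_n},\qquad\chi_n=n^2e^{1/(2n^2)}\big(e^{q^2/n^2}-1\big).
$$

*Moreover, $\chi_n\ge q^2$ and $\chi_n\to q^2$ as $n\to\infty$.*

*Proof.* For bounded $\varphi$, let $g(z)$ and $v(z)$ be the mean and variance of $\varphi(qz+\tilde Z)$. Completing the square gives $\sum_xP(x\pm q)^2/P(x)=e^{q^2/n^2}$. The difference $g(z+1)-g(z)$ is the covariance of $\varphi(qz+\tilde Z)$ with $P(\tilde Z-q)/P(\tilde Z)$. Cauchy–Schwarz, together with the same argument from $z+1$ to $z$, gives

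$$
(g(z+1)-g(z))^2\le\big(e^{q^2/n^2}-1\big)\min\{v(z),v(z+1)\}.\tag{12}
$$

Let $T(z)=\sum_{j>z}jP(j)$. Since $\mathbb EZ=0$, we have $\sum_{i\le z<j}P(i)P(j)(j-i)=T(z)$. Writing $g(j)-g(i)$ as a sum of increments and applying Cauchy–Schwarz,

$$
\operatorname{Var}g(Z)=\sum_{i<j}P(i)P(j)(g(j)-g(i))^2\le\sum_zT(z)\,(g(z+1)-g(z))^2.\tag{13}
$$

For $j\ge1$,

$$
P(j-1)-P(j+1)=2P(j)e^{-1/(2n^2)}\sinh(j/n^2)\ge2jP(j)e^{-1/(2n^2)}/n^2 .
$$

Summing over $j>z$ gives, for $z\ge0$,

$$
T(z)\le\tfrac12n^2e^{1/(2n^2)}\big(P(z)+P(z+1)\big).
$$

Both sides are invariant under $z\mapsto-z-1$, so this holds for all $z$. With (12) and (13) it gives $\operatorname{Var}g(Z)\le\chi_n\mathbb Ev(Z)$. The law of total variance gives the bound on $\eta$. The claims about $\chi_n$ follow from its formula. ∎

*Proof of Theorem 4.* **The distributions.** In both, $Y$ is uniform on $\{1,2\}$ and $X=Z+\mathbf 1_{[Y=2]}\,v\in\mathbb R^{m+1}$. The vector $Z$ has independent coordinates and is independent of $Y$.

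- In $\mathcal D_1$, $v=De_1$, $Z_2\sim\mathcal N(0,n^2D^2)$, and the other coordinates are standard normal.
- In $\mathcal D_2$, $v=e_1/(q+2)$, $Z_1$ has the law $P$ of Lemma 6, and the other coordinates are standard normal.

We first choose $t\in(0,1)$ small, then $m$, $D$ and $n\ge2/t^3$ large, and finally $k_0\ge m+2$ large. All choices depend only on $(\tau,q,\xi)$.

**Part (i).** For $\mathcal D_1$, the predictor $(1-x_1/D,\ x_1/D)$ shows that $\mathcal R_{\rm lin}\le2/D^2$. Proposition 1(a) and Theorem 3(i) give the claim for large $m$ and $D$.

For $\mathcal D_2$, the first coordinate of $(q+1)V$ is

$$
qZ_1+\tilde Z_1+\frac{q\,\mathbf 1_{[Y=2]}+\mathbf 1_{[\tilde Y=2]}}{q+2}.
$$

Its fractional part determines $Y$, so $\varepsilon=0$. Note that $a(\lambda)^2=q^2/(1+q^2)$. By Lemma 6 and (F1)–(F3), condition (2) holds with $a_\omega^2=\eta=\chi_n/(1+\chi_n)$.

Apply Lemma 5 with $U$ the direction of the last $m$ coordinates and $\delta=\eta-a(\lambda)^2$. Lemma 3 and Theorem 2 then give (5) with $\delta$ in place of $\varepsilon$. As $n\to\infty$, $\delta$ tends to $0$ and $\theta$ tends to a positive limit that depends only on $(\tau,q)$. The claim follows for large $m$ and $n$.

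**Part (ii).** Let $\Gamma$ be the covariance of $G$, and let $u_y=\mathbb E[h(V)\mid Y=y]=\mathbb E[\bar h(X)\mid Y=y]$. Since $x_+\ge x$ and the classes are balanced,

$$
\mathbb E\,\ell_{\rm hinge}(f(X),Y)\ge1-\tfrac12\|w_2-w_1\|\,\|u_2-u_1\|.\tag{14}
$$

*Case 1: $|w^\top v|\le t\sqrt{w^\top\Gamma w}$ for all $w$.* Then $v$ lies in the range of $\Gamma$, and $v^\top\Gamma^\dagger v\le t^2$. By Pinsker's inequality, $G$ and $G+v$ are within $t/2$ in total variation. The same is then true of the two class-conditional laws of $V$.

So for every encoder, $\|u_2-u_1\|\le t$, and every classifier based on $h(V)$ has error at least $1/2-t/4$. Both claims follow when $t\le\xi$.

*Case 2: the condition of Case 1 fails.* We find a vector $w$ with three properties:

- $|w^\top v|\le1$;
- $w^\top\Gamma w\le1/t^2$;
- $w^\top Z$ falls in any given interval of length $T=1/t^2$ with probability at most $(T+1)/n\le t$.

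For $\mathcal D_1$ with $\Gamma=\sigma^2\mathrm{Id}$, failure of Case 1 means $\sigma<D/t$, and we take $w=e_2/D$. For $\mathcal D_2$, take a vector that violates the condition and scale it so that $w^\top v=1$. Its first coordinate is then $q+2$. Given the other coordinates of $Z$, an interval of length $T$ corresponds to at most $T+1$ values of $Z_1$. Each has probability at most $1/(n\sqrt{2\pi}-1)\le1/n$.

Partition the real line into intervals of length $T$, with a uniformly random offset. Assign to each interval an independent uniformly random basis vector of $\mathbb R^k$. Let $h_0(x)$ be the vector assigned to the interval that contains $w^\top x$. For a fixed $h_0$, define

$$
t_1=\Pr\big(h_0(V)\ne h_0(V^+)\big),\qquad t_2=\Pr\big(h_0(V)=h_0(V_1)\big),
$$

$$
t_3=\Pr\big(h_0(Z+G)\ne h_0(Z+G+v)\big).
$$

Two numbers at distance $x$ fall in different intervals with probability at most $x/T$. Averaging over $h_0$ therefore gives $\mathbb Et_1\le\sqrt2\,t$, $\mathbb Et_2\le t+1/k$ and $\mathbb Et_3\le t^2$. Fix an $h_0$ with

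$$
t_1+t_2+t_3\le t_0:=4t+1/k .
$$

If $h_0(V)\ne h_0(V^+)$, then $\ell\le L_0+2\beta$. Otherwise, if $j$ negatives share the embedding of $V$, then $\ell\le\log(1+Me^{-\beta}+j)\le L_0+e^\beta j/M$. Hence $L(h_0)\le L_0+At_0$.

On the other hand, $z_0\le\beta$ and (8) give, for every encoder,

$$
L(h)\ge L_0+\mathbb E\langle h(V),h(V_1)\rangle^2/B=L_0+\|\Sigma_h\|_F^2/B .
$$

For a unit vector $e$, Cauchy–Schwarz gives $\frac12|e^\top(u_2-u_1)|\le(e^\top\Sigma_he)^{1/2}\le\|\Sigma_h\|_F^{1/2}$. Consequently,

$$
\tfrac12\|u_2-u_1\|\le\big(B(L(h)-L_0)\big)^{1/4}\le(B\operatorname{Exc}(h))^{1/4}+(ABt_0)^{1/4}.
$$

Choose $t$ and $k_0$ so that $At_0\le\xi$ and $(ABt_0)^{1/4}\le\xi$. Then (14) gives the first claim.

For the second claim, $\operatorname{Exc}(h_0)\le At_0\le\xi$. The two class-conditional laws of $h_0(V)$ are within $t_3\le\xi$ in total variation, so every classifier based on $h_0(V)$ has error at least $1/2-\xi$. ∎
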